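# Sparse Data Augmentation with False Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse data augmentation replaces an average over a symmetry group $G$ by an average over a few transformations drawn from an oracle. When the oracle stands for a symmetry-discovery procedure, some of its answers may not be symmetries at all. We study an oracle in which an adversary replaces an $\eta$-fraction of the samples by arbitrary maps. Every method that uses the samples one at a time has an error floor of order $\eta$. We show that composing them removes the floor exactly when $\eta<1/4$. Below this threshold, for $n$ data points and $p$ parameters, a single corrupted sample of size $\mathcal O(\log(np/\epsilon\delta))$ yields an $\epsilon$-stationary point of the fully augmented objective with probability $1-\delta$, in polynomial time and for every finite group. We also determine the price of corruption. Estimating one bounded augmented gradient takes $\epsilon^{-2}\exp(\Theta(\sqrt{\log(1/\epsilon)}))$ evaluations, and we obtain the trade-off between evaluations and oracle calls. The main tool is a robust Alon–Roichman theorem: from any fixed fraction above one half of a random generating set, pairwise products can be reweighted to restore the spectral bound.

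## 1 Introduction

Let $x_1,\dots,x_n\in\mathcal X$ be data, let $\ell_i(x;\theta)$ be losses with parameter $\theta\in\mathbb R^p$, and let $G$ be a finite group of transformations of $\mathcal X$. Training with full data augmentation means minimizing

$$
\mathcal R_n^G(\theta):=\frac1{n|G|}\sum_{i=1}^n\sum_{g\in G}\ell_i(g\cdot x_i;\theta).
$$

**One-shot augmentation.** Tahmasebi and Weber (2026a) consider this problem when $G$ is available through a sampling oracle. They draw $\mathcal O(\log|G|/\epsilon^2)$ transformations once, run gradient descent on the resulting average, and obtain an $\epsilon$-stationary point of $\mathcal R_n^G$. They motivate the oracle by symmetry discovery, where each transformation is costly to acquire.

**False symmetries.** A discovery procedure can also be wrong. It may report maps outside $G$, or suppress some elements of $G$ in favor of others. For a general distribution, corrupting an $\eta$-fraction of the samples causes a bias of order $\eta$ that no sample size removes. Transformations, however, can be composed. This leads to our question.

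> *Can a fixed sample of transformations, a constant fraction of them false, give arbitrarily accurate stationary points of the objective augmented by the true group?*

Composition seems at first to make matters worse, since most long products contain a false factor. Recovering $G$ first is not an attractive option either. For $G=\{(v,\langle v,z\rangle):v\in\mathbb F_2^\nu\}$, that task contains learning parity with noise (Blum et al., 2003).

**Main result.** The answer is yes for $\eta<1/4$ and no for $\eta\ge1/4$. Our method assumes nothing about the false maps and does not need to identify them. Table 1 summarizes three settings of its word-length parameter.

| Method | Corruption level | Oracle calls | Evaluations per iteration |
|---|---|---|---|
| One-shot GD (Tahmasebi and Weber, 2026a) | $0$ | $\mathcal O(\epsilon^{-2}\log\lvert G\rvert)$ | $\mathcal O(\epsilon^{-2}\log\lvert G\rvert)$ |
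| Any method without composition | at most $6\epsilon$ | any | any |
| Words of length $4$ | any $\eta<1/4$ | $e^{\mathcal O(\Lambda)}$ | $e^{\mathcal O(\Lambda)}$ |
| Words of length $\Theta(\sqrt\Lambda)$ | any $\eta<1/4$ | $e^{\mathcal O(\sqrt\Lambda)}$ | $\epsilon^{-2}e^{\mathcal O(\sqrt\Lambda)}$ |
| Words of length $\Theta(\Lambda)$ | any $\eta<1/4$ | $\mathcal O(\Lambda)$ | $\mathcal O(\epsilon^{-2}e^{\zeta\Lambda})$ |

*Table 1. Here $\Lambda\asymp\log(np/\epsilon\delta)$, and $\zeta>0$ is any constant. The last three rows use $\mathcal O(\epsilon^{-2})$ iterations. Of these three, only the last has a polynomial running-time guarantee.*

### 1.1 Contributions

- We prove that the fully augmented gradient field can be approximated uniformly, to any accuracy, from one corrupted sample whose size does not depend on $|G|$.
- We show that the breakdown point is exactly $1/4$, and that composition is necessary at every positive corruption level.
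- We give matching upper and lower bounds for the number of evaluations needed to estimate an augmented gradient. With enough oracle calls, the overhead caused by corruption is below every power of $1/\epsilon$. It is always above every power of $\log(1/\epsilon)$.

### 1.2 Related Work

The closest work is Tahmasebi and Weber (2026a), whose objective, oracle and kernel assumption we adopt. Their analysis, like those of Tahmasebi and Weber (2026b) and Tahmasebi et al. (2026), builds on the theorem of Alon and Roichman (1994). All of these results assume uncorrupted uniform samples.

Robust statistics has studied contaminated samples since Huber (1964). Robust gradient methods (Diakonikolas et al., 2019; Prasad et al., 2020) can be applied to our problem, but their error does not vanish at fixed $\eta$. Theorem 3.5 shows that this is unavoidable for them. Vanishing error is possible when the outliers are restricted, for example to shifted copies of the clean distribution (Diakonikolas et al., 2026). Here the outliers are unrestricted, and the structure comes from the group law. We are not aware of an earlier guarantee of this kind for group averaging. Appendix A credits the ideas used in the proofs.

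### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, and $\mathbb E_G$ for the uniform average over $G$. Unmarked norms are Hilbert norms for vectors and operator norms for operators. Logarithms are natural. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on $\eta$.

## 2 Problem Statement

The group $G$ is unknown to the learner. To call the *$\eta$-corrupted oracle*, the learner names a number $m$. Independent uniform elements $g_1,\dots,g_m$ of $G$ are drawn. An adversary who sees them and knows the instance returns maps $s_1,\dots,s_m:\mathcal X\to\mathcal X$, with $s_j=g_j$ for all but at most $q:=\lfloor\eta m\rfloor$ indices. This counts as $m$ oracle calls.

A *word* is a composition $w=s_{j_1}\cdots s_{j_t}$. The learner accesses the losses through *evaluations*, each of which returns

$$
f_\theta(w):=\frac1n\sum_{i=1}^n\nabla_\theta\ell_i(w\cdot x_i;\theta)
$$

for a chosen word and parameter. Thus $\nabla\mathcal R_n^G(\theta)=\mathbb E_Gf_\theta$.

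We assume that $\nabla\mathcal R_n^G$ is $L$-Lipschitz and that $\mathcal R_n^G(\theta_0)-\inf\mathcal R_n^G\le\Delta$. The goal is an *$\epsilon$-stationary point*, meaning a point $\theta$ with $\|\nabla\mathcal R_n^G(\theta)\|\le\epsilon$.

## 3 Main Results

Fix $\eta<1/4$, and put $\kappa=1-4\eta$ and $b=\lceil2/\kappa\rceil$. The algorithm has integer parameters $k,m,r,N,T$, and we set $M=br$.

**Algorithm 1: Robust One-Shot Gradient Descent**

*Before optimization:*

1. Obtain $s_1,\dots,s_m$ from the oracle.
2. Draw independent uniform pairs $e_1,\dots,e_M\in[m]^2$. If $e_u=(j,j')$, put $t_u=s_js_{j'}$. For $y=(u_1,\dots,u_k)\in[M]^k$, put $w(y)=t_{u_1}\cdots t_{u_k}$.
3. Draw independent uniform $y_1,y_1',\dots,y_N,y_N'\in[M]^k$.

A *core* is a set $J\subseteq[m]$ of size $m-2q$. A *bundle* is a set $A\subseteq[M]$ of size $r$. The bundle *lies in* $J$ if $e_u\in J^2$ for all $u\in A$.

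*To compute the gradient estimate $\widehat\nabla(\theta)$:*

4. For all bundles $A,A'$, form
$$
\widehat F(A,A')=\frac{b^{2k}}N\sum_{l=1}^N\mathbf 1\{y_l\in A^k,\ y_l'\in A'^k\}\,f_\theta\big(w(y_l)w(y_l')\big).
$$
5. For each core $J$, choose a bundle $A$ lying in $J$ that minimizes the diameter of $\{\widehat F(A,A'):A'\text{ lies in }J\}$. Put $\widehat\mu_J=\widehat F(A,A)$. If no bundle lies in $J$, put $\widehat\mu_J=0$.
6. Choose $K\subseteq[m]$ of size $m-q$ that minimizes the diameter of $\{\widehat\mu_J:J\subseteq K\}$. Let $\widehat\nabla(\theta)$ be any element of this set.

*Optimization:*

7. Iterate $\theta_{t+1}=\theta_t-\widehat\nabla(\theta_t)/L$. Return the point $\widehat\theta$ among $\theta_0,\dots,\theta_{T-1}$ with the smallest $\|\widehat\nabla(\theta_t)\|$.

Every iteration evaluates the same $N$ words of length $4k$. Steps 4–6 take $2^{\mathcal O(M)}Np$ arithmetic operations.

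### 3.1 Structural assumptions

**Assumption 3.1 (Gradient RKHS).** The functions $h_{i,\theta}=\nabla_\theta\ell_i(\cdot\,;\theta)$ belong to a Hilbert space $\mathcal H$ of functions $\mathcal X\to\mathbb R^p$, and

$$
\sup_x\|h(x)\|\le C_{\mathcal H}\|h\|_{\mathcal H}\quad(h\in\mathcal H),\qquad \sup_\theta\frac1n\sum_i\|h_{i,\theta}\|_{\mathcal H}\le B_{\mathcal H}.
$$

We write $\sigma=C_{\mathcal H}B_{\mathcal H}$.

This is the assumption of Tahmasebi and Weber (2026a) without the requirement that $G$ act unitarily on $\mathcal H$. We need it only to reuse one sample at all parameters.

### 3.2 Robust spectral approximation of group averaging

**Proposition 3.2 (Robust Alon–Roichman theorem).** Let $\rho$ be an orthogonal representation of $G$ of dimension $d$ with no nonzero fixed vector. Let $g_1,\dots,g_m$ be independent and uniform, and let $0<\kappa\le1$. With probability at least $1-\delta$, every $J\subseteq[m]$ with $|J|\ge(1+\kappa)m/2$ admits a probability vector $\alpha$ on $J^2$ such that $\alpha_{jj'}\le1/(\kappa m^2)$ and

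$$
\Big\|\sum_{j,j'\in J}\alpha_{jj'}\,\rho(g_jg_{j'})\Big\|\le\frac{c_1}\kappa\sqrt{\frac{\log(2d/\delta)}m},
$$

where $c_1$ is an absolute constant.

For the regular representation on mean-zero functions, this is the usual bound $\mathcal O(\sqrt{\log(|G|/\delta)/m})$ up to the factor $1/\kappa$. The fraction $1/2$ is optimal, since about half of the samples from $\mathbb Z_2$ equal the identity. Products are needed, since $60\%$ of a large sample from $\mathbb Z_3$ can omit an element.

**Theorem 3.3 (Uniform gradient approximation under corruption).** Suppose Assumption 3.1 holds, $\eta<1/4$, $0<\epsilon\le\sigma$ and $0<\delta<1$. Put

$$
\Lambda=\log\frac{40\,np\,\sigma}{\epsilon\delta}.
$$

For every integer $1\le k\le\Lambda$, there are parameters

$$
m=\mathcal O(\Lambda e^{30\Lambda/k}),\qquad M=\mathcal O(\Lambda e^{60\Lambda/k}),\qquad N=\mathcal O\big(b^{4k}M\sigma^2/\epsilon^2\big)
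$$

such that, with probability at least $1-\delta$ and against every adversary,

$$
\sup_\theta\big\|\widehat\nabla(\theta)-\nabla\mathcal R_n^G(\theta)\big\|\le\epsilon.
$$

At a single fixed $\theta$, Assumption 3.1 can be replaced by $\max_{g\in G}\|f_\theta(g)\|\le\sigma$, and $np$ by $1$.

### 3.3 Convergence of robust one-shot GD

**Theorem 3.4 (Convergence).** Suppose Assumption 3.1 holds and $\epsilon\le\sigma$. Fix $\eta<1/4$ and $\zeta\in(0,1]$. With suitable parameters and $T=\lceil16L\Delta/\epsilon^2\rceil$, Algorithm 1 returns an $\epsilon$-stationary point of $\mathcal R_n^G$ with probability at least $1-\delta$. Its numbers of oracle calls and of evaluations per iteration are

$$
m=\mathcal O\Big(\log\frac{2np\sigma}{\epsilon\delta}\Big),\qquad N=\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}\Big(\frac{np\sigma}{\epsilon\delta}\Big)^{\zeta}\Big).
$$

Each iteration uses $\operatorname{poly}(np\sigma/\epsilon\delta)$ arithmetic operations. The constants and the degree of the polynomial depend only on $\eta$ and $\zeta$.

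### 3.4 Optimality

**Theorem 3.5 (Breakdown point and necessity of composition).** There are instances with $n=p=1$ and $L,\Delta,C_{\mathcal H},B_{\mathcal H}\le4$ on which the following statements hold, for any number of oracle calls and evaluations.

(a) If $\eta\ge1/4$ and $\epsilon<1/2$, every learner fails on some instance with probability at least $1/17$.

(b) If $0<\eta\le1$ and $\epsilon<\eta/6$, every learner that evaluates only words of length at most one fails on some instance with probability at least $1/4$.

We next ask how many evaluations one gradient requires. Let $N_\eta(m,\epsilon)$ be the least number of evaluations with which some learner, making at most $m$ oracle calls, estimates $\mathbb E_Gf$ within $\epsilon$ with probability $19/20$. The learner may be adaptive and computationally unbounded. It must succeed for every finite $G$, every adversary, and every $f=f_\theta$ with $\|f\|\le1$ on $G$.

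**Theorem 3.6 (The price of false symmetries).** For each $0<\eta<1/4$ there are $\epsilon_0,R_1>0$ such that, whenever $\epsilon\le\epsilon_0$ and $m\ge R_1\log(1/\epsilon)$,

$$
N_\eta(m,\epsilon)=\frac1{\epsilon^2}\exp\left(\Theta\left(\frac{\log(1/\epsilon)}{\log\big(m/\log(1/\epsilon)\big)}+\sqrt{\log(1/\epsilon)}\right)\right).
$$

In particular, with unlimited oracle calls the complexity is $\epsilon^{-2}\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

With an uncorrupted oracle, $\mathcal O(\epsilon^{-2})$ evaluations suffice. The lower bound remains valid if the learner can invert words and test them for equality. It also applies to finding an $\epsilon$-stationary point of a smooth convex loss in one variable. Its proof shows that $m=\Omega(\log(1/\epsilon))$ is necessary in this class.

## 4 Proof Sketch

Two sets of $m-q$ indices share a core, and a core contains more than half of the sample. It therefore suffices to compute the mean $\mu=\mathbb E_Gf_\theta$ from every uncorrupted core. Step 6 then selects a set whose cores agree.

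In the table $(g_jg_{j'})_{j,j'}$, every row and every column is a translate of the sample. Deleting fewer than half of the rows and half of the columns therefore cannot erase a region of $G$. A duality argument turns this observation into Proposition 3.2.

We then split the function being averaged into two parts. One lies in a representation whose dimension is bounded independently of $|G|$. The other averages to nearly zero over every pair of bundles. Proposition 3.2 handles the first part and gives each uncorrupted core a bundle $A_*$ with

$$
\widehat F(A_*,A)\approx\mu\approx\widehat F(A,A_*)\qquad\text{for all bundles }A\text{ lying in the core}.
$$

The learner does not know $A_*$. However, the matrix $\widehat F$ has a nearly constant row, and every such row crosses the column $A_*$. This is why Step 5 works.

For the lower bound, the adversary uses two independent sets of false maps. One set erases the signal in all but an exponentially small fraction of long words. The other hides the signal in short words behind a random low-degree polynomial. The two effects balance at length $\sqrt{\log(1/\epsilon)}$.

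## 5 Conclusion

The group law allows sampled transformations to correct one another. Any corruption level below one quarter is compatible with arbitrarily accurate optimization of the fully augmented risk.

The results are theoretical. Algorithm 1 uses exhaustive search, and the degree of its polynomial running time is very large. Theorem 3.6 concerns bounded gradients, so it does not determine the total evaluation cost of nonconvex optimization under Assumption 3.1. We also do not know whether words of length two or three suffice.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- M. Ben-Or, D. Coppersmith, M. Luby and R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures & Algorithms*, 2008.
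- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.
- M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.
- P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 1965.
- W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 2008.
- P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
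- A. Naor. On the Banach space valued Azuma inequality and small set isoperimetry of Alon–Roichman graphs. arXiv:1009.5695, 2010.
- J. von Neumann. Almost periodic functions in a group, I. *Transactions of the AMS*, 1934.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- B. Tahmasebi and M. Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026a.
- B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026b.
- B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.

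## Appendix A. Additional Related Work

**Products and self-correction.** Erdős and Rényi (1965) showed that products of a few random elements are well distributed. Using a group law to correct errors goes back to homomorphism testing (Blum et al., 1993; Ben-Or et al., 2008). There the function has algebraic structure and the group is known. Here the function is arbitrary and the access to the group is corrupted.

**Proof techniques.** Step 5 adapts von Neumann's (1934) argument that left and right invariant means coincide. Step 6 is the resilience principle of Steinhardt et al. (2018). The decomposition in Lemma B.2 and the fourth-moment estimate that follows are standard in quasirandomness (see Gowers, 2008). Naor (2010) used the smoothness of Schatten norms for random Cayley graphs. The lower bound uses the usual hypercontractive proof of the level-$k$ inequality (O'Donnell, 2014).

## Appendix B. Proofs and Technical Background

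### B.1 Standard tools

Let $\varepsilon_j$ denote independent fair signs. Besides symmetrization and the Chernoff, McDiarmid and Pinsker inequalities, we use three published results.

- **Schatten norms** (Ball et al., 1994). For $\gamma\ge2$ and finite-rank operators $X_j$, we have $\mathbb E\|\sum_j\varepsilon_jX_j\|_{S_\gamma}^2\le(\gamma-1)\sum_j\|X_j\|_{S_\gamma}^2$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For bounded $Z\subseteq\mathbb R^m$, we have $\mathbb E\sup_{z\in Z}|\sum_j\varepsilon_j(z_j)_+|\le2\,\mathbb E\sup_{z\in Z}|\sum_j\varepsilon_jz_j|$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Let $P$ be a polynomial of degree at most $k$ in i.i.d. two-valued variables whose two values each have probability at least $a$. Then $\|P\|_\gamma\le(\gamma/a)^{k/2}\|P\|_2$ for $\gamma\ge2$.

**Lemma B.1.** Let $X_1,\dots,X_N$ be i.i.d., finitely valued random operators between Hilbert spaces, of rank at most $d$ and norm at most $1$. For an absolute constant $c_0$,

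$$
\mathbb E\Big\|\frac1N\sum_j\varepsilon_jX_j\Big\|\le c_0\sqrt{\frac{\log2d}N},\qquad
\mathbb P\left(\Big\|\frac1N\sum_jX_j-\mathbb EX_1\Big\|>c_0\sqrt{\frac{\log(2d/\delta)}N}\right)\le\delta.
$$

*Proof.* For $\gamma=2+\log d$ we have $\|X_j\|_{S_\gamma}\le e$. The Schatten norm dominates the operator norm, which gives the first bound. Symmetrization and McDiarmid's inequality, with differences $2/N$, give the second. ∎

### B.2 Proof of Proposition 3.2

Let $\Psi$ be the class of functions $\psi(g)=\operatorname{tr}(X\rho(g))$ with $\|X\|_{S_1}\le1$. These functions have mean zero and take values in $[-1,1]$. The class is closed under left and right translation. Define

$$
\tau=\sup_{\psi\in\Psi,\ |t|\le1}\Big|\frac1m\sum_j(t-\psi(g_j))_+-\mathbb E_G(t-\psi)_+\Big|.
$$

Symmetrization and contraction give

$$
\mathbb E\tau\le\frac4{\sqrt m}+4\,\mathbb E\Big\|\frac1m\sum_j\varepsilon_j\rho(g_j)\Big\|.
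$$

By Lemma B.1 and McDiarmid's inequality, $\tau\le c_1\sqrt{\log(2d/\delta)/m}$ with probability at least $1-\delta$. The rest of the proof is deterministic.

Fix $J$ and $\psi$, and let $\nu=|J|/m$. Then $\nu^2\ge2\nu-1\ge\kappa$. Place weights $\omega_{jj'}\in[0,1]$ of total mass $\kappa m^2$ on $J^2$, filling the smallest values of $\psi(g_jg_{j'})$ first. For some $t\in[-1,1]$, the weight is $1$ where $\psi<t$ and $0$ where $\psi>t$.

Let $\varphi=(t-\psi)_+$ and $\bar\varphi=\mathbb E_G\varphi$, so that $\bar\varphi\ge\max\{t,0\}$. Since $\Psi$ is closed under translation, every row average and every column average of the nonnegative matrix $(\varphi(g_jg_{j'}))$ is within $\tau$ of $\bar\varphi$. Adding the rows in $J$ and subtracting the columns outside $J$ gives

$$
\frac1{m^2}\sum_{J^2}\omega_{jj'}\big(t-\psi(g_jg_{j'})\big)=\frac1{m^2}\sum_{J^2}\varphi(g_jg_{j'})\ge\nu(\bar\varphi-\tau)-(1-\nu)(\bar\varphi+\tau)\ge\kappa t-\tau.
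$$

Hence $\alpha=\omega/(\kappa m^2)$ satisfies $\sum\alpha_{jj'}\psi(g_jg_{j'})\le\tau/\kappa$.

The admissible vectors $\alpha$ form a compact convex set. By the minimax theorem,

$$
\min_\alpha\Big\|\sum\alpha_{jj'}\rho(g_jg_{j'})\Big\|=\max_{\psi\in\Psi}\min_\alpha\sum\alpha_{jj'}\psi(g_jg_{j'})\le\frac\tau\kappa.\qquad∎
$$

### B.3 Removing the dependence on the group size

**Lemma B.2.** Let $\Phi$ map $G$ into the unit ball of a real Hilbert space $\mathcal V$, and let $0<\lambda\le1$. Then $\Phi=\mathbb E_G\Phi+\Phi_1+\Phi_2$, where:

1. $\Phi_1(g)=E\rho(g)v$ for an orthogonal representation $\rho$ of dimension $d\le1/\lambda$ with no nonzero fixed vector, a vector $v$ with $\|v\|\le1$, and a linear map $E$ with $\|E\|\le\lambda^{-1/2}$.
2. $\max_g\|\Phi_2(g)\|\le3\lambda^{-1/2}$, and for independent uniform $g,g',g''$,
$$
\mathbb E_{g',g''}\big(\mathbb E_g\langle\Phi_2(gg'),\Phi_2(gg'')\rangle\big)^2\le\lambda.
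$$

*Proof.* Let $\rho$ be right translation on the mean-zero functions in $L^2(G;\mathcal V)$, and let $h=\Phi-\mathbb E_G\Phi$. The positive operator $\Sigma=\mathbb E_g[\rho(g)h\otimes\rho(g)h]$ commutes with $\rho$ and has trace at most $1$. Its eigenvectors with eigenvalue above $\lambda$ therefore span an invariant subspace $V$ of dimension $d\le1/\lambda$.

Let $v=\Phi_1$ be the projection of $h$ onto $V$, and let $E:V\to\mathcal V$ be evaluation at the identity. For an orthonormal basis $(v_a)$ of $V$ and any $g$,

$$
\sum_a\|v_a(g)\|^2=\|E\rho(g)\|_{S_2}^2=\|E\|_{S_2}^2.
$$

Averaging over $g$ gives $\|E\|_{S_2}^2=d$. This proves item 1 and the uniform bound on $\Phi_2=h-v$.

The expectation in item 2 equals $\operatorname{tr}\big((\Sigma|_{V^\perp})^2\big)$, which is at most $\lambda$. ∎

### B.4 Every core contains a good bundle

Given $1\le k\le\Lambda$, choose

$$
R=R_0e^{30\Lambda/k},\qquad m=\lceil R\Lambda\rceil,\qquad r=\lceil Rm\rceil,\qquad M=br,\tag{B.1}
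$$

where $R_0$ is a sufficiently large constant depending on $\eta$.

Let $\bar w(y)\in G$ be the word $w(y)$ with each $s_j$ replaced by $g_j$. For a function $\Phi$ on $G$, let $\Phi[A,A']$ be the average of $\Phi(\bar w(y)\bar w(y'))$ over $y\in A^k$ and $y'\in A'^k$. These quantities do not depend on the adversary.

**Lemma B.3.** Let $\Phi$ map $G$ into the unit ball of a Hilbert space. With probability at least $1-5e^{-\Lambda}$, every core $J$ has a bundle $A_J$ lying in it such that, for all bundles $A$,

$$
\|\Phi[A_J,A]-\mathbb E_G\Phi\|\le2e^{-\Lambda},\qquad\|\Phi[A,A_J]-\mathbb E_G\Phi\|\le2e^{-\Lambda}.
$$

*Proof.* Apply Lemma B.2 with $\lambda=b^{-4k}e^{-5\Lambda}$. We bound each of the two parts by $e^{-\Lambda}$.

*The part $\Phi_1$.* We may assume $d\ge1$. Since $k\le\Lambda$, we have $\log(2de^\Lambda)\le(7+4\log b)\Lambda$. By Proposition 3.2, with probability at least $1-e^{-\Lambda}$, every core $J$ has weights $\alpha^J$ whose operator has norm $\mathcal O(R^{-1/2})$. Here and below, the implied constant does not depend on $R_0$. Fix such $g_1,\dots,g_m$.

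For a given core $J$, accept each $u\in[M]$ independently with probability $\kappa m^2\alpha^J_{e_u}$, where $\alpha^J$ is zero outside $J^2$. Each index is accepted with overall probability $\kappa$, and the accepted pairs are i.i.d. with law $\alpha^J$. Since $\kappa M\ge2r$, at least $r$ indices are accepted, except with probability $e^{-r/4}$. Let $A_J$ consist of the first $r$ of them.

For a bundle $A$, let $\rho(A)$ be the average of $\rho(g_jg_{j'})$ over its $r$ pairs. Lemma B.1, with failure probability $e^{-2m}$, gives

$$
\|\rho(A_J)\|\le\mathcal O(R^{-1/2})+c_0\sqrt{\frac{\log2d+2m}r}\le c_\eta R^{-1/2}.
$$

A union bound over the cores costs at most $2^m(e^{-r/4}+e^{-2m})\le2e^{-\Lambda}$.

We have $\Phi_1[A,A']=E\rho(A)^k\rho(A')^kv$. If either bundle is $A_J$, the norm of this vector is at most

$$
\lambda^{-1/2}(c_\eta R^{-1/2})^k=(c_\eta b^2R_0^{-1/2})^ke^{-25\Lambda/2}\le e^{-\Lambda}.
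$$

*The part $\Phi_2$.* Let $z_1,\dots,z_4$ be independent and uniform in $[M]^k$, and write $W_a=\bar w(z_a)$. Define

$$
Q=\mathbb E_{z_3,z_4}\big(\mathbb E_{z_1}\langle\Phi_2(W_1W_3),\Phi_2(W_1W_4)\rangle\big)^2.
$$

For a bundle $A$, the density $\chi_A=b^k\mathbf 1_{A^k}$ has $\mathbb E\chi_A^2=b^k$. Two applications of Cauchy–Schwarz give, for all bundles $A,A'$,

$$
\|\Phi_2[A,A']\|^2\le b^k\,\mathbb E_{z_1}\big\|\mathbb E_{z_3}\chi_{A'}(z_3)\Phi_2(W_1W_3)\big\|^2\le b^{2k}Q^{1/2}.\tag{B.2}
$$

We now bound the expectation of $Q$ over the samples $g_j$ and the pairs $e_u$. Expanding the square gives

$$
\mathbb EQ=\mathbb E\big[\langle\Phi_2(W_1W_3),\Phi_2(W_1W_4)\rangle\,\langle\Phi_2(W_2W_3),\Phi_2(W_2W_4)\rangle\big].
$$

The four words contain $8k$ letters from $[m]$ in total. Condition on these letters. If each word contains a letter that occurs only once among all $8k$, then $W_1,\dots,W_4$ are independent and uniform, and the conditional expectation is at most $\lambda$. In every other case it is at most $81\lambda^{-2}$.

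To bound the probability that a given word has no such letter, reveal the other three words first. Then reveal the $k$ pairs of the given word in order. Call an occurrence of a letter a *repeat* if that letter has already been revealed. Given the past, a pair contains a repeat with probability at most

$$
\frac{4k}M+\frac{16k}m\le\frac{20k}m.
$$

The first term covers reuse of an index $u$. If $u$ is new, then $e_u$ is uniform on $[m]^2$, which gives the second term.

If the word has no letter that occurs only once, then at least $k$ of its $2k$ letters are repeats. At least $k/2$ of its pairs then contain a repeat. This has probability at most $2^k(20k/m)^{k/2}\le(80/R)^{k/2}$. Therefore

$$
\mathbb EQ\le\lambda+324\lambda^{-2}(80/R_0)^{k/2}e^{-15\Lambda}\le2\lambda,
$$

provided $R_0\ge80\cdot324^2b^{24}$. By Markov's inequality, $Q\le\lambda e^\Lambda$ except with probability $2e^{-\Lambda}$. In that case (B.2) gives $\|\Phi_2[A,A']\|\le e^{-\Lambda}$ for all bundles. ∎

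### B.5 Uniform approximation of the augmented gradients

*Proof of Theorem 3.3.* Use the parameters (B.1) and $N=\lceil(40c_0)^2b^{4k}M\sigma^2/\epsilon^2\rceil$. Write $\mu_\theta=\mathbb E_Gf_\theta$.

*Exact averages.* Let $E_x:\mathcal H\to\mathbb R^p$ be evaluation at $x$. It has rank at most $p$ and norm at most $C_{\mathcal H}$. Hence

$$
\Phi(g)=\frac{(E_{g\cdot x_1},\dots,E_{g\cdot x_n})}{C_{\mathcal H}\sqrt{np}}
$$

lies in the unit ball of a direct sum of Hilbert–Schmidt spaces. Each $f_\theta$ is the image of $\Phi$ under the linear map

$$
(X_1,\dots,X_n)\mapsto\frac{C_{\mathcal H}\sqrt{np}}n\sum_iX_ih_{i,\theta},
$$

whose norm is at most $\sigma\sqrt{np}$. On the event of Lemma B.3, both $f_\theta[A_J,A]$ and $f_\theta[A,A_J]$ are therefore within $2\sigma\sqrt{np}\,e^{-\Lambda}\le\epsilon/20$ of $\mu_\theta$, for all $\theta$, $J$ and $A$.

*Sampled averages.* Let $\bar F$ be defined as $\widehat F$ is, with $\bar w$ in place of $w$. Condition on the $g_j$ and the $e_u$. For each of the at most $n4^M$ triples $(i,A,A')$, apply Lemma B.1 to the operators

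$$
C_{\mathcal H}^{-1}\,\mathbf 1\{y_l\in A^k,\ y_l'\in A'^k\}\,E_{\bar w(y_l)\bar w(y_l')\cdot x_i},\qquad l\in[N].
$$

We have $\log(2np4^Me^\Lambda)\le4M$. Thus, with probability at least $1-e^{-\Lambda}$,

$$
\|\bar F(A,A')-f_\theta[A,A']\|\le2c_0\sigma b^{2k}\sqrt{M/N}\le\epsilon/20
$$

for all $\theta,A,A'$. The total failure probability so far is at most $6e^{-\Lambda}\le\delta$.

*Decoding.* Fix any $\theta$ and any corruption. Let $K_*$ be a set of $m-q$ uncorrupted indices, and let $J\subseteq K_*$ be a core. On bundles lying in $J$ we have $\widehat F=\bar F$. In this submatrix, every entry of row $A_J$ and of column $A_J$ is within $\epsilon/10$ of $\mu_\theta$.

The row $A$ chosen in Step 5 therefore has diameter at most $2\epsilon/10$, and

$$
\|\widehat\mu_J-\mu_\theta\|\le\|\widehat F(A,A)-\widehat F(A,A_J)\|+\|\widehat F(A,A_J)-\mu_\theta\|\le3\epsilon/10.
$$

It follows that $K_*$ achieves diameter at most $6\epsilon/10$ in Step 6, and so does the chosen set $K$. Since $K\cap K_*$ contains a core, $\|\widehat\nabla(\theta)-\mu_\theta\|\le9\epsilon/10$.

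For a single bounded $f_\theta$, take $\Phi=f_\theta/\sigma$ and regard vectors as rank-one operators in Lemma B.1. The same argument then applies with $np$ replaced by $1$. ∎

### B.6 Proof of the convergence theorem

*Proof of Theorem 3.4.* Apply Theorem 3.3 with accuracy $\epsilon/4$ and $k=\lceil\zeta\Lambda/(8\log b)\rceil$. Then $k\le\Lambda$, the ratio $\Lambda/k$ is bounded, and $b^{4k}\le b^4e^{\zeta\Lambda/2}$. Hence $m,M=\mathcal O(\Lambda)$, which gives all the stated costs.

Write $F=\mathcal R_n^G$. By smoothness,

$$
F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{2L}+\frac{\|\widehat\nabla(\theta_t)-\nabla F(\theta_t)\|^2}{2L}.
$$

Summing over $t$ yields

$$
\min_{t<T}\|\nabla F(\theta_t)\|^2\le\frac{2L\Delta}T+\frac{\epsilon^2}{16}\le\frac{\epsilon^2}4.
$$

Selecting the iterate by its estimated gradient increases the gradient norm by at most $2\cdot\epsilon/4$. ∎

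### B.7 The breakdown point

All our lower bounds use $n=p=1$, $\theta_0=0$ and

$$
\ell(x;\theta)=2\sqrt{1+\theta^2}-\phi(x)\theta,\qquad|\phi|\le1.\tag{B.3}
$$

Here $L,\Delta\le2$. An evaluation reveals exactly $\phi(w\cdot x_1)$. A point $\theta$ is $\epsilon$-stationary if and only if $2\theta/\sqrt{1+\theta^2}$ is within $\epsilon$ of the *orbit mean* $\mathbb E_g\phi(g\cdot x_1)$.

*Proof of Theorem 3.5.* In both constructions, the kernel $1+\mathbf 1\{x=x'\}$ gives $C_{\mathcal H}=\sqrt2$ and $B_{\mathcal H}\le2+\|\phi\|_{\ell^2}\le4$.

(a) Let $\mathcal X=\{\pm1\}$, $x_1=1$ and $\phi(x)=x$. The trivial group has orbit mean $1$, and the sign group has orbit mean $0$.

Put $q_0=\lfloor m/4\rfloor$. Under the sign group, at most $2q_0$ samples are sign flips with probability at least $1/16$. Indeed, it suffices that the first $4q_0$ samples contain at most $2q_0$ flips and that the remaining samples, at most three, contain none. On this event the adversary replaces flips by the identity until at most $q_0$ remain.

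Under the trivial group, the adversary can produce the same conditional distribution of lists using at most $q_0$ replacements. If the learner fails there with probability $\delta_0$, it fails under the sign group with probability at least $(1-\delta_0)/16$. One of these two numbers is at least $1/17$.

(b) Let $G=\mathbb Z_\nu$ act on itself, where $\nu=\lceil2/\eta\rceil$, and let $x_1=0$. Take $\phi=0$ or $\phi=\mathbf 1_{\{1\}}$. The orbit means differ by $1/\nu\ge\eta/3>2\epsilon$.

By Markov's inequality, with probability at least $1/2$ the adversary can replace every sample equal to $1$ by $0$. The two instances then agree on all words of length at most one. So the learner fails on one of them with probability at least $1/4$. ∎

### B.8 Evaluation complexity

*Proof of the upper bound in Theorem 3.6.* Use the last statement of Theorem 3.3 with $\sigma=1$, $\delta=1/20$ and

$$
k=\Big\lceil\max\Big\{\frac{60\Lambda}{\log(m/\Lambda)},\ \sqrt\Lambda\Big\}\Big\rceil,\qquad\Lambda=\log(800/\epsilon).
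$$

For large $R_1$ and small $\epsilon_0$ we have $k\le\Lambda$. The number of oracle calls in (B.1) is at most $\lceil R_0\sqrt{m\Lambda}\rceil\le m$. Finally, $\log(\epsilon^2N)=\mathcal O(k+\Lambda/k+\log\Lambda)=\mathcal O(k)$. ∎

For the lower bound, we reduce to a testing problem for an array of signs $(Y_I)_{I\subseteq[m]}$. Put $\beta=4\epsilon$.

**Lemma B.4.** Let $D\subseteq[m]$ be random with $\mathbb E|D|\le\eta m/50$. Let $Y$ be a random array of signs such that, given $D$, the entries $Y_I$ with $I\cap D=\emptyset$ are independent with mean $\beta$. Then a successful learner with $m$ oracle calls and $N$ evaluations yields an $N$-query test of $Y$ against independent fair signs. The test is correct with probability at least $0.92$ under each hypothesis.

*Proof.* Let $G=\mathbb F_2^\nu$. Let $Z$ be a direct sum of copies of $\mathbb F_2^m$, one for each function $\varphi:G\times\mathbb F_2^m\to\{\pm1\}$. Put $\mathcal X=G\times Z$ and $x_1=0$. All transformations will be translations of $\mathcal X$.

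In (B.3), let the values $\phi(g,0)$ be independent signs of mean $\beta$. If $z\ne0$ lies in the copy indexed by $\varphi$, let $\phi(g,z)=\varphi(g,z)$. Elsewhere let $\phi=1$. For large $\nu$, with probability at least $0.99$, the samples are linearly independent and the orbit mean is within $\epsilon/2$ of $\beta$.

The adversary draws $D$. It does nothing if the samples are dependent or if $|D|>\eta m$, and the latter event has probability at most $0.02$. Otherwise it sets $Y_I=\phi(\sum_{j\in I}g_j,0)$ for $I\cap D=\emptyset$, and draws the remaining entries of $Y$ from their conditional law. It then picks $\varphi$ with

$$
\varphi\Big(\sum_{j\in I\setminus D}g_j,\ \mathbf 1_{I\cap D}\Big)=Y_I\qquad\text{for all }I.
$$

For each $j\in D$, it replaces $g_j$ by the $j$th basis vector of the copy indexed by $\varphi$.

A word is now determined by the set $I$ of letters that it uses an odd number of times, and its evaluation reveals $Y_I$. Distinct sets give distinct involutions or the identity, so inverses and equality tests give no further information.

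Run on $Y$, the learner therefore estimates the orbit mean by a number within $3\epsilon/2$ of $\beta$, with probability at least $0.95-0.03$. The same construction with mean $0$ and $D=\emptyset$ produces fair signs. Comparing the estimate with $2\epsilon$ gives the test. ∎

*Proof of the lower bound in Theorem 3.6.* The claimed bound is nonincreasing in $m$, and the estimates below remain valid for a learner that makes fewer than $m$ calls.

Let $a=\eta/100$. Form sets $D_1,D_2$ by including each index in each set independently with probability $a$, and let $D=D_1\cup D_2$. Define

$$
\xi_j=\begin{cases}1,&j\notin D_1,\\-(1-a)/a,&j\in D_1,\end{cases}\qquad\xi_I=\prod_{j\in I}\xi_j.
$$

The $\xi_j$ are independent and centered, so the $\xi_I$ are orthogonal. Both $|\xi_I|$ and $\mathbb E\xi_I^2$ are at most $a^{-|I|}$.

Call $I$ *short* if $|I|\le k$, and *long* otherwise. Given $D_1$ and $D_2$, let the entries of $Y$ be independent. Give long entries the mean $\beta\mathbf 1\{I\cap D_2=\emptyset\}$. For short entries we use two constructions, where $\Lambda_0=\log(1/\epsilon)$:

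- **(i)** the mean is $\beta$, and $k=\lfloor\Lambda_0/(4\log(m/\Lambda_0))\rfloor$;
- **(ii)** the mean is $\beta\xi_I$, and $k=\lfloor\sqrt{\Lambda_0/(5\log(1/a))}\rfloor$.

For small $\epsilon$ all means lie in $[-1/2,1/2]$, and both constructions satisfy the hypotheses of Lemma B.4. We show in each case that

$$
N\beta^2\le e^{ak}/8\tag{B.4}
$$

is impossible. This gives $N>e^{ak}/(128\epsilon^2)$ for both values of $k$, which proves the theorem.

Assume (B.4). Fix the test's random coins, and assume without loss of generality that it never repeats a query. Let $\mathbb P_1$ be the law of its transcript under $Y$, and $\mathbb P_0$ the law under fair signs. Let $\mathbb P'$ be the law when only the long entries of $Y$ are replaced by fair signs. For $|x|\le1/2$, the Kullback–Leibler divergence between a fair sign and a sign of mean $x$ is at most $x^2$ in either direction.

*Long entries.* Under $\mathbb P'$ the transcript is independent of $D_2$. Apply the chain rule to the joint law of $D_1$, $D_2$ and the transcript. This gives

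$$
\mathrm{KL}(\mathbb P'\|\mathbb P_1)\le N\beta^2(1-a)^k\le1/8.
$$

*Short entries in (i).* For $m\ge e\Lambda_0$, the number of short sets is at most $(em/k)^k\le1/\epsilon$, with the left side read as $1$ when $k=0$. Hence $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le16\epsilon$.

*Short entries in (ii).* Work under $\mathbb P'$. Let $I_t$ be the $t$th query, and let $\mathcal F_t$ be generated by the first $t$ answers. The chain rule gives the first inequality below:

$$
\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\beta^2\sum_t\sum_{|I|\le k}\mathbb E\Big[\mathbf 1\{I_t=I\}\,\mathbb E[\xi_I\mid\mathcal F_{t-1}]^2\Big]\le\beta^2\,\mathbb E\sum_{|I|\le k}\mathbb E[\xi_I\mid\mathcal F_N]^2.
$$

The second follows from conditional Jensen, because $\{I_t=I\}\in\mathcal F_{t-1}$ and each set is queried at most once.

Let $\pi$ be the posterior density of $\xi$ given $\mathcal F_N$, relative to its prior. Let $\pi^{\le k}$ be its projection onto the polynomials of degree at most $k$. By orthogonality, the last sum is at most $a^{-k}\|\pi^{\le k}\|_2^2$. For $\gamma\ge2$, Hölder's inequality, the identity $\|\pi\|_1=1$ and hypercontractivity give

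$$
\|\pi^{\le k}\|_2^2=\langle\pi,\pi^{\le k}\rangle\le\|\pi\|_{\gamma/(\gamma-1)}\|\pi^{\le k}\|_\gamma\le\|\pi\|_2^{2/\gamma}(\gamma/a)^{k/2}\|\pi^{\le k}\|_2.
$$

By Jensen's inequality, it follows that

$$
\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\beta^2(\gamma/a^2)^k\big(\mathbb E\|\pi\|_2^2\big)^{2/\gamma}.\tag{B.5}
$$

Let $P_\xi$ be the law of the transcript given $\xi$, and let $u=\beta a^{-k}\le1/2$. Two signs with means $x,x'\in[-u,u]$ have $\chi^2$-divergence $(x-x')^2/(1-x'^2)\le6u^2$. Let $\xi'$ be an independent copy of $\xi$. Using the convexity of $1/x$, and then summing over the answers from last to first, we obtain

$$
\mathbb E\|\pi\|_2^2=\mathbb E_\xi\sum_y\frac{P_\xi(y)^2}{\mathbb P'(y)}\le\mathbb E_{\xi,\xi'}\sum_y\frac{P_\xi(y)^2}{P_{\xi'}(y)}\le(1+6u^2)^N.
$$

Choose $\gamma=2+6Nu^2$. For small $\epsilon$ we have $k\ge1$, so (B.4) gives $\gamma\le a^{-3k}$. Then (B.5) yields

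$$
\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le e^2\beta^2a^{-5k^2}\le16e^2\epsilon.
$$

*Conclusion.* In both constructions, $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le1/8$ for small $\epsilon$. Two applications of Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, for every value of the coins. Lemma B.4 requires an advantage of at least $0.84$, a contradiction. ∎

Finally, take $D=\emptyset$ in Lemma B.4. The divergence of the whole array from fair signs is then at most $\beta^22^m$. Hence $m\ge2\log_2(1/\epsilon)-\mathcal O(1)$ oracle calls are necessary, whatever the number of evaluations.
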